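# Recursive steplength stochastic approximation schemes are exactly minimax optimal for monotone stochastic variational inequalities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider monotone stochastic variational inequalities and ask for the smallest mean-squared error that any algorithm can guarantee after $N$ samples. Existing answers have two limitations. First, recursive steplength rules for stochastic approximation (SA) are known to be optimal only for an upper bound on the error, or only among steplength choices for one iteration scheme. Second, lower bounds that cover all algorithms are typically asymptotic or loose by unspecified factors. We determine the minimax error exactly, for every $N$, on three dimension-free problem classes. For contractive mappings observed with noise, and for strongly monotone mappings with Lipschitz samples, it is attained by projected SA with a recursive steplength. Next, we consider merely monotone multivalued problems with a Hölderian error bound. Here the minimax error for the least-norm solution is attained by a regularized scheme in which one scalar recursion supplies both the steplength and the regularization parameter. None of the schemes needs to know $N$. On these classes, averaging, momentum, data-driven steplengths and randomization cannot improve the worst-case error at any iteration.

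## 1 Introduction

This paper concerns the stochastic variational inequality $\mathrm{VI}(X,F)$: find $x^*\in X$ with $(x-x^*)^TF(x^*)\ge0$ for all $x\in X$. The set $X\subseteq\mathbb R^n$ is closed and convex, and the monotone mapping $F(x)=\mathsf E[f(x,\xi)]$ is available only through samples. We place the origin at a feasible starting point, so $0\in X$. If there are several solutions, $x^*$ denotes the one of least norm. We write $B$ for the closed ball of radius $R>0$ about the origin.

An *algorithm* knows $n$, $X$ and the constants that define the problem class. It selects $x_0,\dots,x_{N-1}\in X$ one at a time, observes $f(x_k,\xi_k)$ for independent copies $\xi_k$ of $\xi$, and returns a point $\hat x$. Every choice is a measurable function of the earlier observations and a random seed. The minimax risk of a class is
$$\mathcal R_N\triangleq\inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \mathsf E\|\hat x-x^*\|^2,$$
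where the supremum includes all dimensions $n$.

SA originates with Robbins and Monro (1951). Jiang and Xu (2008) applied it to strongly monotone variational inequalities, and Koshal, Nedić, and Shanbhag (2010) reached merely monotone ones by iterative regularization. Asymptotically efficient schemes are classical (Sacks 1958, Polyak and Juditsky 1992). For finite $N$, Dvoretzky (1956) found minimax steplengths for the scalar Robbins–Monro iteration. Grimmer and Shen (2026) recently found minimax steplengths for stochastic gradient descent on smooth convex functions with sufficiently large noise. Both results compare steplengths within one scheme.

Lower bounds against all algorithms usually hold up to constants (Nemirovski and Yudin 1983, Agarwal et al. 2012, Jiang and Pananjady 2026). Exact values are known for several noiseless problems (Drori and Teboulle 2016, Drori 2017, Drori and Taylor 2022, Park and Ryu 2022).

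Yousefian, Nedić, and Shanbhag (2011, 2012) proposed choosing each steplength to minimize a recursive upper bound on the error. This gives their recursive SA (RSA) scheme and its regularized version (RRSA), in which the regularization sequence is fixed in advance. Their analysis leaves open whether this principle optimizes the true error, whether a different kind of algorithm does better, and how the regularization should be chosen. We show that, applied to the right recursion, the principle is optimal among all algorithms.

(i) Suppose that $I-\frac{2}{L+\eta}F$ is a contraction with factor $\rho=\frac{L-\eta}{L+\eta}$, the variance is at most $\nu^2$, and $\|x^*\|\le R$. We prove that
$$\mathcal R_N=\begin{cases}\rho^{2N}R^2+(1-\rho^{2N})\dfrac{\nu^2}{\eta L},&N\le K,\\[2mm] \left(\dfrac1{\mathcal R_K}+(N-K)\dfrac{\eta^2}{\nu^2}\right)^{-1},&N> K,\end{cases}\tag{1}$$
where $K$ is the first index at which the upper expression is at most $2\nu^2/(\eta(L-\eta))$. State-dependent variances are also covered. To our knowledge, (1) is the first exact finite-sample minimax value for an oracle problem in which both conditioning and sampling noise contribute.

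(ii) We obtain the exact risk for strongly monotone mappings whose samples are Lipschitz in mean square.

(iii) For merely monotone multivalued problems with an error bound of order $p$, we obtain the exact risk for the least-norm solution, together with jointly optimal steplengths and regularization parameters. The risk decays like $N^{-1/(2p-1)}$. This exponent appears in a noiseless upper bound of Chen et al. (2024), and Kassing, Weissmann, and Döring (2025) give rates for regularized stochastic gradient descent on smooth problems. The contribution here is equality with a lower bound at every $N$.

Section 2 proves (i) and (ii), and Section 3 proves (iii). Section 4 compares (1) with the classical lower bounds.

## 2 A recursive steplength scheme for strongly monotone problems

Section 2.1 states the scheme and bounds its error. Section 2.2 constructs a problem on which no linear combination of the observations does better. Section 2.3 extends this conclusion to all algorithms.

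### 2.1 A recursive steplength SA scheme

Fix $0<\eta<L$. We consider two classes, each with $\|x^*\|\le R$.

**Assumption 1** Let $\bar\gamma=2/(L+\eta)$ and $\rho=(L-\eta)/(L+\eta)$.

(a) The mapping $I-\bar\gamma F$ is $\rho$-Lipschitz on $X$.

(b) $\mathsf E\|f(x,\xi)-F(x)\|^2\le V(\|x-x^*\|^2)$ on $X$, for a given continuous, concave, nondecreasing function $V$ with $V(0)>0$.

Expanding the square shows that (a) is equivalent to the following cocoercivity of $G=F-\eta I$:
$$\|G(x)-G(y)\|^2\le(L-\eta)(G(x)-G(y))^T(x-y).\tag{2}$$
The class thus covers fixed-point problems for Euclidean contractions and Tikhonov regularizations of cocoercive mappings.

**Assumption 2** The mapping $F$ is $\eta$-strongly monotone, $\mathsf E\|f(x,\xi)-f(y,\xi)\|^2\le L^2\|x-y\|^2$ on $X$, and $\mathsf E\|f(x^*,\xi)-F(x^*)\|^2\le\nu^2$, where $\nu>0$. For this class we set $\bar\gamma=\infty$ and $V(e)=\big(\nu+\sqrt{(L^2-\eta^2)e}\big)^2$.

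**RSA scheme:** Starting from $x_0=0$ and $e_0=R^2$, let
$$\begin{aligned}
\gamma_k&=\min\Big\{\bar\gamma,\ \frac{\eta e_k}{\eta^2e_k+V(e_k)}\Big\},\qquad e_{k+1}=(1-\eta\gamma_k)^2e_k+\gamma_k^2V(e_k),\\
x_{k+1}&=\Pi_X\big(x_k-\gamma_kf(x_k,\xi_k)\big).
\end{aligned}\tag{3}$$
The steplength minimizes $e_{k+1}$ over $[0,\bar\gamma]$, so $\{e_k\}$ is positive and decreasing. Under Assumption 1 with $V\equiv\nu^2$, solving the recursion gives the right side of (1). In one dimension this is essentially Dvoretzky's rule.

**Proposition 1** Under either assumption, $\mathsf E\|x_k-x^*\|^2\le e_k$ for all $k$.

*Proof.* Let $v=x_k-x^*$, and let $\mathsf E_k$ denote expectation given the past. Since $x^*=\Pi_X(x^*-\gamma_kF(x^*))$,
$$\|x_{k+1}-x^*\|\le\|v-\gamma_k(f(x_k,\xi_k)-F(x^*))\|.$$
Under Assumption 1, $I-\gamma_kF$ is a convex combination of $I$ and $I-\bar\gamma F$, and is therefore $(1-\eta\gamma_k)$-Lipschitz.

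Under Assumption 2, write the vector on the right as $(1-\eta\gamma_k)v-\gamma_kd$, where $d=f(x_k,\xi_k)-F(x^*)-\eta v$ and $\eta\gamma_k<1$. Strong monotonicity gives $\mathsf E_k[d^Tv]\ge0$ and
$$\mathsf E_k\|f(x_k,\xi_k)-f(x^*,\xi_k)-\eta v\|^2\le(L^2-\eta^2)\|v\|^2.$$
Hence $\mathsf E_k\|d\|^2\le V(\|v\|^2)$ by Minkowski's inequality.

In both cases,
$$\mathsf E_k\|x_{k+1}-x^*\|^2\le(1-\eta\gamma_k)^2\|v\|^2+\gamma_k^2V(\|v\|^2).$$
Jensen's inequality and induction complete the proof. □

### 2.2 A worst-case mapping and noise

We work under Assumption 1. Multiplying $f$ by $\bar\gamma$ and $V$ by $\bar\gamma^2$ leaves $\{e_k\}$ unchanged. We may therefore assume that $\bar\gamma=1$, $\eta=1-\rho$ and $L=1+\rho$.

Put $\sigma_k^2=V(e_k)$. By concavity of $V$, the ratio $\sigma_k^2/e_k$ is nondecreasing in $k$. Let $K$ be the first index with $\sigma_K^2\ge\rho\eta e_K$. Then
$$e_{k+1}=\rho^2e_k+\sigma_k^2<\rho e_k\quad(k<K),\qquad \frac1{e_{k+1}}=\frac1{e_k}+\frac{\eta^2}{\sigma_k^2}\quad(k\ge K).\tag{4}$$
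The index $K$ is finite because $V(0)>0$. For $k<K$, define
$$\alpha_k=\rho\eta e_k-\sigma_k^2,\qquad \beta_k=\sqrt{\rho^2e_k-e_{k+1}^2/e_k},\qquad \mu_k=\sigma_k^2/e_{k+1},$$
all of which are positive. For $k\ge K$, let $\alpha_k=\beta_k=0$ and $\mu_k=\eta$. For every $k$, put
$$\tau_k=\beta_k/e_{k+1},\qquad\kappa_k=\mu_k/\sigma_k,\qquad A_k=1+\rho-\mu_k.$$

**Lemma 1** The following hold for all $k$.

(a) $\alpha_k$ is nonincreasing, while $\mu_k$ and $\kappa_k$ are nondecreasing.

(b) $1/e_{k+1}=1/e_k+\tau_k^2+\kappa_k^2$.

(c) $\eta+\alpha_k/e_k-\beta_k\tau_k=\mu_k$.

(d) $\beta_k^2+\alpha_k\beta_k\tau_k=\alpha_kA_k$.

(e) $\alpha_k\sum_{i<k}\kappa_i^2\le\mu_k$.

*Proof.* For $k<K$, we have $\alpha_k=e_k(\rho\eta-\sigma_k^2/e_k)$ and $\mu_k=(1+\rho^2e_k/\sigma_k^2)^{-1}<\eta$. Since $\sigma_k$ is nonincreasing, (a) follows.

For $k\ge K$, parts (b)–(e) are immediate from (4). For $k<K$, put $t=e_{k+1}/e_k$. Then
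$$\alpha_k=(\rho-t)e_k,\quad \beta_k^2=(\rho^2-t^2)e_k,\quad \sigma_k^2=(t-\rho^2)e_k,\quad \mu_k=1-\rho^2/t,$$
and substitution gives (b)–(d). Finally, $\kappa_i^2=\mu_i/e_{i+1}\le\mu_k\rho^{k-1-i}/e_k$ for $i<k$. Summing and using $\alpha_k\le\eta e_k$ gives (e). □

**The mapping.** Fix an integer $J\ge N$. We work in a space $\mathbb R^m$ with orthonormal basis
$$u,\qquad u_i\ \ (0\le i<K),\qquad u_{i,l}\ \ (0\le i\le K,\ 1\le l\le J).$$
Symbols outside these ranges denote the zero vector. We call $\operatorname{span}\{u_{i,l}:1\le l\le J\}$ *block $i$*. The solution will be $\theta=-Ru$.

Let $\kappa_{-1}=0$ and $b_i=(\kappa_i^2-\kappa_{i-1}^2)^{1/2}$. For $i<j$, let $C_{ij}$ be the set of $y$ in block $i$ with $\|y\|_\infty\le1$ and $\|y\|_1\le j-i$. Define the polytopes
$$D_j=\alpha_j\Big(\frac uR+\sum_{i<j}(\tau_iu_i+b_iC_{ij})\Big)-\beta_ju_j,\qquad 0\le j\le K.$$
In particular, $D_K=\{0\}$.

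Let $Z$ be the compact convex set of pairs $(\lambda,d)$, where $\lambda=(\lambda_0,\dots,\lambda_K)$ is a probability vector and $d\in\sum_j\lambda_jD_j$. Let $\Sigma$ be the skew-symmetric matrix with $\Sigma_{ji}=-\alpha_jA_i$ for $j>i$. Given $x$, consider the problem of finding $(\lambda,d)\in Z$ such that
$$\big(2\rho(x-\theta)-d\big)^T(d'-d)+(\Sigma\lambda)^T(\lambda'-\lambda)\le0\qquad\text{for all }(\lambda',d')\in Z.\tag{5}$$
Defining a mapping through such an auxiliary problem is in the spirit of the extension theorem of Debrunner and Flor (1964).

A variational inequality with a continuous mapping on a compact convex set has a solution (Facchinei and Pang 2003, Corollary 2.2.5). Adding the inequalities for solutions at $x$ and $\tilde x$ cancels the skew term and gives
$$\|d-\tilde d\|^2\le2\rho(d-\tilde d)^T(x-\tilde x).$$
Thus $d=G(x)$ is unique and satisfies (2).

The triangular relations $u_i^Td=-\beta_i\lambda_i+\tau_i\sum_{j>i}\alpha_j\lambda_j$, for $i<K$, show that $\lambda=\lambda(x)$ is unique and continuous. The last column of $\Sigma$ vanishes, so $\lambda_K=1$, $d=0$ solves (5) at $x=\theta$. Consequently
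$$F(x)\triangleq\eta(x-\theta)+G(x)$$
satisfies Assumption 1(a) and vanishes at $\theta$.

**The noise.** Put $\sigma(x)=V(\|x-\theta\|^2)^{1/2}$ and $r=r(x)=\sum_j\lambda_j(x)\mu_j/\sigma(x)>0$. Define $c_i(x)\ge0$ by
$$r^2c_i^2=\min(r,\kappa_i)^2-\min(r,\kappa_{i-1})^2\quad(i<K),\qquad r^2c_K^2=r^2-\min(r,\kappa_{K-1})^2.$$
These functions are continuous and $\sum_ic_i^2=1$. Moreover,
$$rc_i\le b_i\ \text{ for }i<K,\qquad\text{and}\qquad r\le\kappa_k\ \Rightarrow\ c_i=0\ \text{ for }i>k.\tag{6}$$
For $\xi=(\varsigma,l)$ uniform on $\{\pm1\}\times\{1,\dots,J\}$, let
$$w(x,\xi)=\varsigma\,\sigma(x)\sum_{i=0}^Kc_i(x)u_{i,l},\qquad f(x,\xi)=F(x)+w(x,\xi).\tag{7}$$
The noise has mean zero and norm $\sigma(x)$, so Assumption 1(b) holds.

The next proof maintains a short vector that is orthogonal to every observation but has a fixed inner product with the solution. Its role resembles that of the score in the van Trees inequality (Gill and Levit 1995).

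**Proposition 2** Let $\xi_k=(\varsigma_k,l_k)$ with $l_0,\dots,l_{N-1}$ distinct. Let $o_k=f(x_k,\xi_k)$, and suppose that $x_k\in\operatorname{span}\{o_0,\dots,o_{k-1}\}$ for all $k\le N$. Then the $o_k$ are linearly independent, and $\|x_k-\theta\|^2\ge e_k$ for all $k\le N$.

*Proof.* Let $H_k$ be spanned by $u$, the $u_i$ with $i<k$, and the $u_{i,l_t}$ with $i\le t<k$. We show by induction that $o_0,\dots,o_{k-1}\in H_k$, and that these vectors are orthogonal to some
$$Y_k=\frac uR+\sum_{i<k}\tau_iu_i+\sum_{i\le t<k}y_{it}u_{i,l_t},\qquad |y_{it}|\le b_i\ \ (i<K),\qquad\|Y_k\|^2\le\frac1{e_k}.\tag{8}$$
This implies $Y_k^T(x_k-\theta)=1$, and hence $\|x_k-\theta\|^2\ge e_k$.

For $k=0$, take $Y_0=u/R$. Assume the claim for some $k<N$, and put $Y=Y_k+\tau_ku_k$. Since $x_k-\theta\in H_k$, we also have $Y^T(x_k-\theta)=1$.

*Step 1: a bound on the first polytopes.* Let $j\le\min(k,K)$ and $d\in D_j$. Then
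$$Y^Td=\alpha_j\Big(\frac1{R^2}+\sum_{i<j}\tau_i^2+\zeta\Big)-\beta_j\tau_j,\qquad|\zeta|\le\sum_{i<j}(j-i)b_i^2=\sum_{i<j}\kappa_i^2.$$
At the largest permitted $\zeta$, Lemma 1(b) and (c) give $\eta+Y^Td=\mu_j$. By Lemma 1(e), the smallest permitted $\zeta$ lowers this by at most $2\mu_j$. Therefore
$$|\eta+Y^Td|\le\mu_j.\tag{9}$$

*Step 2: later polytopes are inactive.* We claim that $\lambda_j(x_k)=0$ for $j>k$, and that $G(x_k)\in H_k+\mathbb Ru_k$.

Let $(\lambda,d)$ solve (5) at $x_k$ with $Z$ replaced by its face $\{\lambda_j=0\text{ for }j>k\}$. As before, $d$ is unique. Changing the sign of a coordinate $u_{i,l}\notin H_k$ preserves both the face and $x_k-\theta$, so that coordinate of $d$ vanishes. Hence $d\in H_k+\mathbb Ru_k$. If $k\ge K$, the face is all of $Z$ and the claim follows.

Suppose that $k<K$. Put $a=2\rho(x_k-\theta)-d$ and
$$\pi_j=\max_{d'\in D_j}a^Td'+(\Sigma\lambda)_j.$$
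The pair $(\lambda,d)$ solves the full problem (5) if $\pi_j\le a^Td$ for all $j$. This holds for $j\le k$, so it suffices to prove $\pi_j\le\pi_k$ for $j>k$.

We have $a\in H_k+\mathbb Ru_k$ and $u_k^Ta=\beta_k\lambda_k$. The part $a^{(i)}$ of $a$ in block $i$ vanishes for $i\ge k$, and has at most $k-i$ nonzero entries for $i<k$. Thus $\max_{y\in C_{ij}}a^Ty=\|a^{(i)}\|_1$ whenever $j\ge k$. Define
$$\Psi=\frac{u^Ta}R+\sum_{i\le k}\tau_iu_i^Ta+\sum_{i<k}b_i\|a^{(i)}\|_1,\qquad\Gamma=\Psi-\sum_{i\le k}A_i\lambda_i.$$
Then $\pi_j=\alpha_j\Gamma$ for $j>k$. By Lemma 1(d),
$$\pi_k=\alpha_k(\Psi-\tau_k\beta_k\lambda_k)-\beta_k^2\lambda_k-\alpha_k\sum_{i<k}A_i\lambda_i=\alpha_k\Gamma.$$
Finally, (8) and (9) give
$$\Psi\ge Y^Ta=2\rho-Y^Td\ge2\rho+\eta-\sum_i\lambda_i\mu_i=\sum_iA_i\lambda_i.$$
So $\Gamma\ge0$, and the claim follows from $\alpha_j\le\alpha_k$.

*Step 3: updating $Y$.* Write $r=r(x_k)$ and $w_k=w(x_k,\xi_k)$. By Steps 1 and 2,
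$$|Y^TF(x_k)|\le\sum_j\lambda_j(x_k)\mu_j=r\,\sigma(x_k)\le\mu_k.$$
Since $\|x_k-\theta\|^2\ge e_k$, we have $\sigma(x_k)\ge\sigma_k$, and so $r\le\kappa_k$. By (6), $w_k\in H_{k+1}$. Because $l_k$ is new, $w_k$ is orthogonal to $H_k+\mathbb Ru_k$, which contains $Y$ and $F(x_k)$. Hence $o_k\in H_{k+1}\setminus H_k$, which gives linear independence.

The vector
$$Y_{k+1}=Y-\frac{Y^TF(x_k)}{\sigma(x_k)^2}\,w_k$$
is orthogonal to $o_0,\dots,o_k$. Its new coefficient in block $i<K$ has absolute value at most $rc_i\le b_i$. Also $\|Y_{k+1}\|^2\le1/e_k+\tau_k^2+\kappa_k^2=1/e_{k+1}$. This completes the induction. □

### 2.3 Optimality of the RSA scheme

We remove the span condition by a random embedding, a standard device in oracle complexity (Woodworth and Srebro 2016, Carmon et al. 2020).

**Lemma 2** Fix $m$, $N$, $b>0$, $\delta>0$, and a measurable function $o(x,\xi)\in\mathbb R^m$ of $x\in\mathbb R^m$ and $\xi$. Let $U$ be uniform among $n\times m$ matrices with orthonormal columns. Suppose that an algorithm chooses $x_0,\dots,x_N\in\mathbb R^n$ of norm at most $b$, and observes $Uo_k$ after choosing $x_k$, where $\bar x_k=U^Tx_k$ and $o_k=o(\bar x_k,\xi_k)$. Then the probability that
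$$\operatorname{dist}(\bar x_k,\operatorname{span}\{o_0,\dots,o_{k-1}\})\le\delta\qquad\text{for all }k\le N\tag{10}$$
tends to one as $n\to\infty$, uniformly over algorithms.

*Proof.* Condition on the seed and on all $\xi_k$. Let $\mathcal S_k=\operatorname{span}\{x_j,Uo_j:j<k\}$. We claim that, given $(\bar x_j,Uo_j)_{j<k}$, the law of $U$ is invariant under left multiplication by orthogonal matrices that fix $\mathcal S_k$ pointwise.

This is clear for $k=0$. If it holds for $k$, represent $U$ conditionally as $QU'$, where $U'$ is a copy of $U$ and $Q$ is independent and uniform on the group fixing $\mathcal S_k$ and $x_k$. Then $\bar x_k$ and $o_k$ depend only on $U'$. Given $U'$ and $QU'o_k$, the matrix $Q$ is uniform on a coset of the group fixing $\mathcal S_{k+1}$. This proves the claim for $k+1$.

Let $a_k$ be the normalized component of $x_k$ orthogonal to $\mathcal S_k$, or zero if that component vanishes. The nonzero $a_k$ are orthonormal. By invariance, $\mathsf E\|U^Ta_k\|^2\le m/(n-2N)$. Hence, for any fixed $\epsilon\in(0,1/2)$, we have $\sum_k\|U^Ta_k\|^2\le\epsilon^2$ with probability tending to one.

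On this event, write $x_k=Uy+a$, with $y\in\operatorname{span}\{o_j:j<k\}$ and $a\in\operatorname{span}\{a_j:j\le k\}$. Then $\|U^Ta\|\le\epsilon\|a\|$ and $b\ge\|(I-UU^T)a\|\ge\|a\|/2$. So $\|\bar x_k-y\|\le2b\epsilon$. □

**Theorem 1** For the class defined by Assumption 1, and for the class defined by Assumption 2,
$$\mathcal R_N=e_N\qquad\text{for every }N\ge0,$$
where $e_N$ is given by (3). The RSA scheme attains this value for all $N$ simultaneously.

*Proof.* By Proposition 1, only the lower bound remains. Consider Assumption 1, with $f$ as in (7). Let $X=\mathbb R^n$, $o(x,\xi)=f(x,\xi)-x$, and
$$f_U(x,\xi)=x+U\,o(U^T\Pi_Bx,\xi).$$
The mapping $x-\mathsf E f_U(x,\xi)=U(I-F)(U^T\Pi_Bx)$ is $\rho$-Lipschitz with fixed point $U\theta$. Also $\|U^T\Pi_Bx-\theta\|\le\|x-U\theta\|$. Thus Assumption 1 holds for every $U$.

An observation depends on $U$ only through $U\,o(U^T\Pi_Bx,\xi)$, and projecting the output onto $B$ cannot increase its error. Lemma 2 therefore applies to the projected queries, with the projected output as $x_N$.

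Fix $\epsilon\in(0,e_N)$. We claim that there is $\delta>0$ such that (10), for points of norm at most $R$ and distinct $l_k$, forces $\|\bar x_N-\theta\|^2\ge e_N-\epsilon$.

Otherwise, take counterexamples with $\delta\to0$. Pass to a subsequence on which the $\xi_k$ are constant and the $\bar x_k$ converge. By continuity, the $o_k$ converge too. Suppose that the limit satisfies (10) with $\delta=0$ at all indices below $k$. Then the limiting $o_j$, $j<k$, have the same span as the limiting $f(\bar x_j,\xi_j)$, and are linearly independent by Proposition 2. Hence the projections onto their spans converge, and the limit satisfies (10) with $\delta=0$ at index $k$. By induction, Proposition 2 applies to the whole limit, which is a contradiction.

The $l_k$ are distinct with probability at least $1-N^2/J$. Averaged over $U$, the error of any algorithm is therefore at least $(e_N-\epsilon)(1-N^2/J-o(1))$ as $n\to\infty$. Since $\epsilon$ and $J$ are arbitrary, $\mathcal R_N\ge e_N$.

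For Assumption 2, the second recursion in (4) holds for all $k$. Use the construction with $K=0$, which needs no rescaling:
$$f(x,\xi)=\eta(x-\theta)+\varsigma\sigma(x)u_{0,l}.$$
Proposition 2 holds with $G=0$, $\tau_k=0$ and $\kappa_k=\eta/\sigma_k$. Now take $o(x,\xi)=f(x,\xi)-\eta x$ and $f_U(x,\xi)=\eta x+U\,o(U^T\Pi_Bx,\xi)$. The mean of $f_U$ is $\eta(x-U\theta)$. Its noise is $\sqrt{L^2-\eta^2}$-Lipschitz in $x$ and has norm $\nu$ at $U\theta$. So Assumption 2 holds, and the preceding argument applies. □

**Remark on scope:** The lower bound uses high dimension and noise whose direction depends on the query. The mappings built for Assumption 1 need not be gradients, so the theorem does not exclude acceleration on the subclass of minimization problems. We also make no exact claim for the class defined only by strong monotonicity, a Lipschitz mean and a uniform variance bound.

## 3 A regularized recursive steplength scheme for merely monotone problems

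We now let $F$ be merely monotone and multivalued, as in nonsmooth convex programs and Nash games. A point $x\in X$ is a solution if some $g\in F(x)$ satisfies $g^T(y-x)\ge0$ for all $y\in X$. Section 3.1 derives the scheme, and Section 3.2 proves that it is optimal.

### 3.1 A joint rule for the steplength and the regularization

Fix $p>1$ and $c>0$, and put $q=p/(p-1)$. Define
$$\psi(t)=\frac cp\,t^p,\qquad\varphi(s)=\max_{t\ge0}\{st-\psi(t)\}=\frac{c^{1-q}}q\,s^q,\qquad\bar s=\psi'(2R).$$
Fix $M>0$ with $\bar s^2<M^2\min\{1,2(p-1)\}$.

**Assumption 3**

(a) $F$ is monotone and $\mathsf E f(x,\xi)\in F(x)$. The solution set $X^*$ is nonempty, closed and convex, and its least-norm element satisfies $\|x^*\|\le R$.

(b) $\mathsf E\|f(x,\xi)\|^2\le M^2$ on $X\cap B$.

(c) $g^T(x-x^*)\ge\psi(\operatorname{dist}(x,X^*))$ for all $x\in X\cap B$ and $g\in F(x)$.

For convex minimization, (c) follows from a Hölderian error bound on the objective. For variational inequalities, it follows from weak sharpness of order $p$, as used by Samadi and Yousefian (2024).

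Let $e_0=R^2$, and define
$$e_{k+1}=\min_{\gamma\ge0,\ 0\le s\le\bar s}\Big\{\Big(1-\frac{\gamma s}R\Big)^2e_k+2\gamma\varphi(s)+\gamma^2(M^2-s^2)\Big\}.\tag{11}$$
Minimizing first over $\gamma$ gives
$$e_k-e_{k+1}=\max_{0\le s\le\bar s}\frac{\big(se_k/R-\varphi(s)\big)_+^2}{M^2-s^2(1-e_k/R^2)}.\tag{12}$$

**Lemma 3** We have $0<e_{k+1}<e_k$. The minimizer in (11) is $\gamma_k=\psi(\delta_k)/M^2$, $s_k=\psi'(\delta_k)$, where $\delta_k$ is the unique root in $(0,R]$ of
$$R-\delta=\Big(1-\frac{e_k}{R^2}\Big)\Big(R-\frac{\psi(\delta)\psi'(\delta)}{M^2}\Big).\tag{13}$$

*Proof.* Assume that $0<e_k\le R^2$. The minimum exists and is positive because $\bar s<M$. It is below $e_k$ by (12), since $\varphi(s)=o(s)$. Hence a minimizer has $\gamma,s>0$. It also has $b\triangleq1-\gamma s/R\ge0$, since the objective increases in $\gamma$ beyond $R/s$.

The derivative in $s$ is $2\gamma(\varphi'(s)-be_k/R-\gamma s)$. Since $be_k/R+\gamma s\le R<\varphi'(\bar s)$, the minimizer has $s<\bar s$. Thus
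$$\delta\triangleq\varphi'(s)=be_k/R+\gamma s\in(0,R].\tag{14}$$
Stationarity in $\gamma$ now reads $\gamma M^2=s\delta-\varphi(s)=\psi(\delta)$, and (14) becomes (13).

If $e_k=R^2$, the root is $R$. Otherwise, the left side of (13) minus the right side is convex, positive at $0$ and negative at $R$, so the root is unique. □

**Jointly recursive RRSA scheme:** Let $\eta_k=s_k/R$ and $z_0=0$, and set
$$x_k=(1-\gamma_k\eta_k)z_k,\qquad z_{k+1}=\Pi_{X\cap B}\big(z_k-\gamma_k(f(x_k,\xi_k)+\eta_kz_k)\big).\tag{15}$$
This is an iterative Tikhonov scheme in which the sample is taken after the shrinkage. Its estimate is $z_k$.

**Proposition 3** Under Assumption 3, $\mathsf E\|z_k-x^*\|^2\le e_k$ for all $k$, and $z_k\to x^*$ almost surely. Moreover,
$$e_k\le R^2\Big(1+(2p-1)\frac{\psi(R)^2}{M^2R^2}\,k\Big)^{-1/(2p-1)},\tag{16}$$
and the ratio of the two sides tends to one.

*Proof.* Let $b_k=1-\gamma_k\eta_k\in[0,1]$, so that $x_k\in X\cap B$. Let $t=\eta_k\|x^*\|\le s_k$. Since $x^*$ is the projection of $0$ onto $X^*$, we have $(x^*)^T(x^*-x)\le\|x^*\|\operatorname{dist}(x,X^*)$ for all $x$. Assumption 3(c) and the definition of $\varphi$ then give
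$$g^T(x_k-x^*)\ge\eta_k(x^*)^T(x^*-x_k)-\varphi(t),\qquad g\in F(x_k).$$
The argument of the projection in (15) is $x_k-\gamma_kf(x_k,\xi_k)$. Therefore
$$\begin{aligned}\mathsf E_k\|z_{k+1}-x^*\|^2&\le\|x_k-x^*\|^2+2\gamma_k\eta_k(x^*)^T(x_k-x^*)+2\gamma_k\varphi(t)+\gamma_k^2M^2\\&=b_k^2\|z_k-x^*\|^2+\gamma_kW(t)+\gamma_k^2M^2,\end{aligned}\tag{17}$$
where $W(t)=2\varphi(t)-\gamma_kt^2$.

We claim that $W(t)\le W(s_k)$. If $q\le2$, then $W'(t)/t$ is nonincreasing and $W'(s_k)\ge0$ by (14), so $W$ is nondecreasing on $[0,s_k]$. If $q>2$, then $W$ is convex in $t^2$, and
$$W(s_k)=\frac{s_k\delta_k}p\Big(2(p-1)-\frac{s_k^2}{M^2}\Big)\ge0=W(0).$$
This proves the claim, and the mean-square bound follows from (11) and (17).

Taking $s=\psi'(e_k/R)$ in (12), and then using the maximizer $s_k$, we obtain
$$\frac{\psi(e_k/R)^2}{M^2}\le e_k-e_{k+1}\le\frac{\psi(e_k/R)^2}{M^2-s_k^2}.$$
By the left inequality and convexity, $(e_k/R^2)^{1-2p}$ grows by at least $(2p-1)\psi(R)^2/(MR)^2$ at each step. This gives (16).

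Since $\gamma_ks_k=\delta_ks_k^2/(pM^2)\le\delta_k/p$, relation (14) gives $\delta_k\le qe_k/R$. Hence $s_k\to0$ and $e_{k+1}/e_k\to1$. The increments of $(e_k/R^2)^{1-2p}$ therefore converge to their lower bound, which proves the asymptotic statement.

Finally, the last two terms in (17) total at most $(2p-1)\psi(\delta_k)^2/M^2=O(k^{-2p/(2p-1)})$, which is summable. By supermartingale convergence, $\|z_k-x^*\|^2$ converges almost surely. The limit is zero by Fatou's lemma. □

**Remark on choices of $\gamma_k$ and $\eta_k$:** By (14), $\delta_k\sim e_k/R$. Thus $\gamma_k$ and $\eta_k$ decay like $k^{-a}$ and $k^{-b}$, with $a=p/(2p-1)$ and $b=(p-1)/(2p-1)$. The optimal pair has $a+b=1$, which is just outside the range $a+b<1$ used by Yousefian, Nedić, and Shanbhag (2011).

### 3.2 Optimality of the RRSA scheme

The hard problem must satisfy the error bound while revealing only one coordinate of its least-norm solution per query. Index the coordinates of $\mathbb R^{N+1}$ by $0,\dots,N$, and define a positive vector $\theta$ by
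$$\theta_j^2=e_j-e_{j+1}\quad(j<N),\qquad\theta_N^2=e_N.$$
Then $\sum_{i\ge j}\theta_i^2=e_j$ and $\|\theta\|=R$.

Let $r_j(x)$ be the $j$th coordinate of $x$ divided by $\theta_j$. Let $E_j$ be the subspace on which coordinates $j,\dots,N$ vanish, and let $P_j$ be the projection onto it. For $\alpha\in(0,1)$, put
$$\mathcal K=\{v:r_0(v)\ge\dots\ge r_N(v),\ \theta^Tv\ge0\},\qquad S=\{y\in\theta+\mathcal K:r_N(y)\ge\alpha\}.$$
The least-norm point of $S$ is $\theta$, and $r_j\ge\alpha$ on $S$ for every $j$.

Replace $\psi$ beyond $2R$ by its tangent line at $2R$, and set $h(x)=\psi(\operatorname{dist}(x,S))$. This function is convex, differentiable and $\bar s$-Lipschitz.

**Lemma 4** If $\alpha$ is small enough, then for each $j<N$ there is a convex $M$-Lipschitz function $h_j$, depending only on coordinates $0,\dots,j$, with $h_j=h$ on $E_j$ and $h_j\le0$ on $S$.

*Proof.* Fix $z\in E_j$, and put
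$$y=\Pi_S(z),\qquad\delta=\|y-z\|\ge\alpha\theta_N,\qquad s=\psi'(\delta),\qquad g=s(y-z)/\delta.$$
The tangent to $h$ at $z$ is $x\mapsto g^T(y-x)-\varphi(s)$. For any $\beta\ge0$, it agrees on $E_j$ with
$$\ell_z(x)=g^Ty-\varphi(s)-g^TP_jx-\beta r_j(x).$$
It suffices to choose $\beta$ so that $\ell_z\le0$ on $S$ and $\|\nabla\ell_z\|\le M$. Then $h_j=\sup_{z\in E_j}\ell_z$ has the required properties.

Replacing $r_j(y),\dots,r_N(y)$ by their mean with weights $\theta_i^2$ keeps $y$ in $S$ and does not increase its distance from $z$. By uniqueness of the projection, these ratios have a common value $\lambda\ge\alpha$. Thus $r_i(g)=\omega\triangleq s\lambda/\delta>0$ for $i\ge j$, and
$$\|\nabla\ell_z\|^2=s^2-\omega^2e_j+\beta^2/\theta_j^2.\tag{18}$$
Moreover, every $x$ with nonincreasing ratios satisfies
$$g^Tx\le g^TP_jx+\omega e_jr_j(x).\tag{19}$$

*Case 1: $\lambda=\alpha$.* Take $\beta=\omega e_j$. For $x\in S$, relation (19) and the projection inequality give $\ell_z(x)\le g^T(y-x)\le0$. Treating $\delta\ge\sqrt\alpha$ and $\delta<\sqrt\alpha$ separately, we find
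$$\omega\le\max\{\bar s\sqrt\alpha,\ \psi'(\sqrt\alpha)/\theta_N\}.$$
Since $\bar s<M$, expression (18) is at most $M^2$ for small $\alpha$, uniformly in $z$ and $j$.

*Case 2: $\lambda>\alpha$.* Take $\beta=(\omega e_j-\varphi(s))_+$. The constraint $r_N\ge\alpha$ is inactive, so $y$ is also the projection of $z$ onto $\theta+\mathcal K$. Hence $g^Ty=g^T\theta$, and $g^Tv\ge0$ for all $v\in\mathcal K$. For $v\in\mathcal K$,
$$\ell_z(\theta+v)=\big(\omega e_j-\varphi(s)-\beta\big)-\big(g^TP_jv+\beta r_j(v)\big).$$
The first bracket is nonpositive. If $r_j(v)\ge0$, the second is nonnegative because $P_jv\in\mathcal K$. If $r_j(v)<0$, it is at least $g^Tv\ge0$, by (19) and $\beta\le\omega e_j$. So $\ell_z\le0$ on $S$.

It remains to bound (18), which is immediate when $\beta=0$. Suppose that $\beta>0$. The vector $P_j\theta-(1-e_j/R^2)\theta$ lies in $\mathcal K$, and pairing it with $g$ gives $\omega\le g^T\theta/R^2\le s/R$. So $\omega\in[\varphi(s)/e_j,\ s/R]$.

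On this interval, (18) is convex in $\omega$ because $e_j\ge\theta_j^2$. At the left endpoint it is at most $s^2$. At the right endpoint it equals
$$s^2(1-e_j/R^2)+\big(se_j/R-\varphi(s)\big)^2/\theta_j^2,$$
which is at most $M^2$ by (12). □

**Theorem 2** For the class defined by Assumption 3,
$$\mathcal R_N=e_N\qquad\text{for every }N\ge0,$$
where $e_N$ is given by (11). Scheme (15) attains this value for all $N$ simultaneously. The lower bound already holds for convex minimization with exact subgradients.

*Proof.* Proposition 3 gives the upper bound. For the lower bound, carry out the construction with a constant $M_0$ slightly smaller than $M$. Put $h_N=h$, and define
$$\Phi(x)=\max_{0\le j\le N}\big\{h_j(x)+\epsilon(N-j)(\alpha-r_j(x))\big\},$$
where $\epsilon>0$ is small enough that every term is $M$-Lipschitz. Then $\Phi\ge h$ everywhere and $\Phi=0$ on $S$. In particular, $S$ is the set of minimizers of $\Phi$.

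Let $k<N$. On $E_k$, the term with index $j\ge k$ equals $h+\epsilon\alpha(N-j)$. Thus term $k$ strictly exceeds all later terms within distance $\delta_*=\epsilon\alpha/(3M)$ of $E_k$. It follows that
$$\operatorname{dist}(x,E_k)\le\delta_*\quad\Rightarrow\quad\partial\Phi(x)\subseteq E_{k+1}.\tag{20}$$

Let $o(x)$ be the least-norm subgradient of $\Phi$ at $x$. Take $X$ to be the ball of radius $3R$ in $\mathbb R^n$, and let
$$F=\partial(\Phi\circ U^T),\qquad f(x,\xi)=Uo(U^Tx).$$
Then $X^*=\{x\in X:U^Tx\in S\}$ and $x^*=U\theta$.

For $x\in B$, we have $\operatorname{dist}(U^Tx,S)\le2R$, so $x+U(\Pi_S(U^Tx)-U^Tx)$ lies in $X^*$. Hence $\operatorname{dist}(x,X^*)=\operatorname{dist}(U^Tx,S)$. Assumption 3(c) follows from convexity and $\Phi\ge h$, and parts (a) and (b) are immediate.

Apply Lemma 2 with $0<\delta<\min\{\delta_*,\theta_N\}$, taking the output projected onto $X$ as $x_N$. On the event (10), relation (20) gives $o_k\in E_{k+1}$ for all $k<N$ by induction. So $\bar x_N$ is within $\delta$ of $E_N$, and $\|x_N-x^*\|\ge\theta_N-\delta$.

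Letting $n\to\infty$ and then $\delta\to0$ shows that $\mathcal R_N$ is at least the value of $e_N$ computed with $M_0$. By (12), this value is continuous in $M_0$. Letting $M_0\uparrow M$ completes the proof. □

## 4 Numerical illustration

Under Assumption 1 with $V\equiv\nu^2$, two lower bounds are classical. A noiseless shift operator gives $\rho^{2N}R^2$, and estimation of a high-dimensional mean gives $(R^{-2}+N\eta^2/\nu^2)^{-1}$. Table 1 evaluates these formulas and (1) for $\eta=1$, $L=9$, $\nu=3$ and $R=10$, in which case $K=10$.

| $N$ | 1 | 5 | 10 | 20 | 100 |
|---|---|---|---|---|---|
| Noiseless bound | 64.00 | 10.74 | 1.153 | 0.013 | $<10^{-17}$ |
| Mean-estimation bound | 8.26 | 1.77 | 0.892 | 0.448 | 0.0899 |
| Exact risk $\mathcal R_N$ | 64.36 | 11.63 | 2.141 | 0.634 | 0.0955 |

Table 1: The exact risk and the two classical lower bounds.

The ratio of the exact risk to the sum of the two bounds can be arbitrarily large. Fix $\eta$, $L$ and $\nu$, let $R\to\infty$, and take $N=K+\lceil\sqrt K\rceil$. Then $\mathcal R_N$ is of order $K^{-1/2}$, while both classical bounds are $O(1/K)$. Formula (1) explains the gap: in the worst case, the $K$ samples spent on approaching the solution cannot be reused for averaging.
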